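# Finitely many square minimally nonideal clutters for each edge size $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguilera showed that the circulant clutter $\mathscr C_n^k$ is not near-ideal, hence not minimally nonideal, when $k\ge3$ and $n\ge 13k$. We ask how much of this survives without cyclic symmetry. We prove that for each $k\ge3$ only finitely many minimally nonideal clutters have as many edges as points and edges of size $k$. More precisely, a clutter with a Lehman core of edge size $k\ge 3$ on $n\ge n_0(k)$ points is not near-ideal, unless its remaining edges cover more than $\frac12\log_k n$ points. Our $n_0(k)$ comes from Ramsey theory and is very large. Examples of Wang force $n_0(k)\ge k^2$, so finiteness extends to this class while the linear bound does not.

*Keywords:* minimally nonideal clutter, near-ideal clutter, Lehman matrix, set covering polyhedron.

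## 1 Background and results

Let $\mathscr C$ be a clutter on a set $V$ of $n$ points, and let

$$P(\mathscr C)=\{x\in\mathbb R^V : x\ge \mathbf 0,\ x(E)\ge 1\text{ for every edge }E\}.$$

A *transversal* is a set meeting every edge, and $\tau$ denotes the least size of one. The clutter is *ideal* if $P(\mathscr C)$ is integral, and *minimally nonideal* (mni) if it is not ideal but its proper minors are. It is *near-ideal* if $P(\mathscr C)\cap\{x:\mathbf 1\cdot x\ge\tau\}$ is integral, which holds for both ideal and mni clutters [3]. We call $\mathscr C$ *square* if it has exactly $n$ edges.

The edges of the circulant clutter $\mathscr C_n^k$ are the sets of $k$ consecutive elements of $\mathbb Z_n$. Cornuéjols and Novick [7] found that only ten of these clutters are mni for $k\ge3$, whereas $\mathscr C_n^2$ is mni for every odd $n\ge 3$. From an arithmetic description of the vertices of $P(\mathscr C_n^k)$, Aguilera obtained:

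**Proposition 1.1 (proposition 1.13(iv) in [1])** *No clutter $\mathscr C_n^k$ with $k\ge3$ and $n\ge13k$ is near-ideal.*

For circulants only the constant can be improved. The criterion in [1, proposition 1.13(i)] asks for coprime $n',k'$ with $1<k'<k$, $n'>\tau k'$ and $n'/(k'+1)\le n/(k+1)$. Since $(\tau k'+1)/(k'+1)$ increases with $k'$, it suffices to test $k'=2$, $n'=2\tau+1$. So for $k\ge3$ the clutter $\mathscr C_n^k$ is near-ideal exactly when $3n<(2\lceil n/k\rceil+1)(k+1)$. The largest ratio $n/k$ this allows is $25/3$.

Among the contraction minors of $\mathscr C_n^k$, being circulant amounts to being square [1, theorem 1.8]. This suggests asking whether squareness alone bounds the size of an mni clutter. The natural setting is the equation

$$AB^{T}=J+dI,\qquad d\ge1,\tag{1}$$

where $A,B$ are 0-1 matrices of order $n>1$ and $J$ is the all-ones matrix. Bridges and Ryser [5] showed that (1) implies

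$$B^TA=J+dI,\tag{2}$$

and that $A$ and $B$ have constant row and column sums, say $k$ and $s$, with $ks=n+d$. We regard their rows $A_j$, $B_j$ as subsets of $V$. As $|A_j\cap B_j|=d+1$, we have $d\le k-1$.

We say that $\mathscr C$ has a *Lehman core of edge size $k$* if, for some such pair, every $A_j$ is an edge and every $B_j$ is a transversal. Then $\tau=s=\lceil n/k\rceil$. The $A_j$ are the *core edges*, and any other edges are *extra*.

**Theorem 1.2 (Lehman [9])** *An mni clutter whose smallest edges have size $k\ge3$ has a Lehman core of edge size $k$, and $\frac1k\mathbf 1$ is the only fractional vertex of its polyhedron.*

For each $k\ge 2$, equation (1) has solutions of arbitrarily large order, and they have not been classified [6,11]. The case $k=3$ was explored by computer by Lütolf and Margot [10] and, up to order 20, by Mayhew, Pivotto and Royle [11]. Wang [13] constructed square mni clutters for every $k\ge3$. To our knowledge, it was not known for any $k\ge 3$ whether their number is finite.

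Our main result is the following counterpart of proposition 1.1:

**Theorem 1.3** *For every $k\ge3$ there is $n_0(k)$ with the following property. Suppose $\mathscr C$ has $n\ge n_0(k)$ points and a Lehman core of edge size $k$, and that the union of its extra edges has at most $\frac12\log_kn$ points. Then $P(\mathscr C)$ has a fractional vertex $x$ with $\mathbf 1\cdot x>\tau$. In particular, $\mathscr C$ is not near-ideal.*

A square clutter has no extra edges, so together with theorem 1.2 this gives:

**Corollary 1.4** *For each $k\ge3$ there are, up to isomorphism, only finitely many square mni clutters whose smallest edges have size $k$. In any mni clutter with smallest edges of size $k\ge 3$ and $n\ge n_0(k)$ points, the extra edges cover more than $\frac12\log_kn$ points.*

The odd cycles $\mathscr C_n^2$ show that $k\ge3$ is needed. Wang's examples show that, in contrast with proposition 1.1, $n_0(k)$ cannot be linear:

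**Proposition 1.5 (Wang [13])** *For every $k\ge3$ there is a square mni clutter with edges of size $k$ and $k^2-1$ points.*

Our proof is effective, but its $n_0(k)$ is far larger than $k^2$. We do not know the true order of growth.

In section 2 we show that minimal coverings of $V$ by the sets $B_j$ give vertices of $P(\mathscr C)$. If these vertices are integral, then coverings in general position have exactly $k+1$ members. In section 3 we use such coverings to arrange points in a binary tree, and in section 4 this tree yields a contradiction. Section 5 verifies proposition 1.5.

## 2 Coverings by minimum transversals

Throughout sections 2–4, $k\ge3$ is fixed, $n$ is large in terms of $k$, and $\mathscr C$ satisfies the hypotheses of theorem 1.3. We assume, for a contradiction, that

$$\text{every vertex $x$ of $P(\mathscr C)$ with $\mathbf 1\cdot x>\tau$ is integral.}\tag{3}$$

By (2), for each point $v$ the $k$ sets $B_j$ with $v\in A_j$ cover $V$, and they cover each point other than $v$ exactly once. Write $A_1=\{o_c:c\in\mathbb Z_k\}$, and call the elements of $\mathbb Z_k$ *colours*. If $v\notin A_1$, each of these $k$ sets contains exactly one point of $A_1$. We denote by $B(v,c)$ the one containing $o_c$.

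Let $Q$ be the union of the extra edges. For $v\notin A_1\cup Q$ the sets $B(v,c)$ partition $Q$, in one of $k^{|Q|}\le\sqrt n$ ways. Hence there is a set $V_0\subseteq V\setminus(A_1\cup Q)$, with $|V_0|\ge\sqrt n/2$, such that for each $c$ the set $B(v,c)\cap Q$ is the same for all $v\in V_0$.

A set $F\subseteq V_0$ is *scattered* if core edges through distinct points of $F$ are disjoint. In particular, a core edge contains at most one point of $F$. A *covering from $F$* is a family $B(v_1,c_1),\dots,B(v_m,c_m)$ with union $V$, where the $v_i$ are distinct points of $F$. Every covering uses all the colours, because it covers $A_1$.

**Lemma 2.1** *If a minimal covering from a scattered set has $k+e$ members, then $1\le e\le d$, and the number of members containing any given point is congruent to $1$ modulo $e$.*

**Proof.** Let the covering be $\{B_j:j\in M\}$, and put $y=B^T\mathbf 1_M-\mathbf 1\ge\mathbf 0$. By (1),

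$$Ay=e\mathbf 1+d\,\mathbf 1_M .$$

We have $e\ge0$, since all colours are used. The edges $A_j$, $j\in M$, are pairwise disjoint, so every point lies in some $A_j$ with $j\notin M$. If $e=0$ this forces $y=\mathbf 0$, although $Ay\neq\mathbf 0$. Thus $e\ge1$, and $x=y/e$ satisfies

$$Ax=\mathbf 1+(d/e)\mathbf 1_M.\tag{4}$$

One member of each colour gives a partition of $Q$. So on $Q$ the vector $y$ is the sum of the incidence vectors of the other $e$ members. These are transversals, hence $x$ satisfies the constraints of the extra edges too, and $x\in P(\mathscr C)$.

To see that $x$ is a vertex, suppose $x\pm\xi\in P(\mathscr C)$. Then $\xi$ vanishes wherever $x$ does, and $\eta=A\xi$ vanishes outside $M$. By (2),

$$B^T\eta=(\mathbf 1\cdot\xi)\mathbf 1+d\xi .$$

By minimality, each $B_j$ with $j\in M$ has a point lying in no other member. At that point $x$ and $\xi$ vanish, so $\eta_j=\mathbf 1\cdot\xi$. Therefore

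$$k(\mathbf 1\cdot\xi)=\mathbf 1\cdot\eta=(k+e)(\mathbf 1\cdot\xi).$$

This gives $\eta=\mathbf 0$, and so $\xi=\mathbf 0$, as $A$ is nonsingular by (1).

Summing the coordinates of (4) gives $\mathbf 1\cdot x=\tau+d/e$. By (3), $x$ is integral, which is the stated congruence. Then (4) shows that $e$ divides $d$. □

**Lemma 2.2** *There is a scattered set $F$, with $|F|\ge n^{1/(4k)}$, such that every minimal covering from $F$ has exactly $k+1$ members.*

**Proof.** Take a maximal scattered set $F$ with the last property, and let $f=|F|$. At most $k^4f$ points lie in a core edge that meets a core edge through a point of $F$.

For any other $v\in V_0$ the set $F\cup\{v\}$ is scattered. By maximality, some $B(v,c)$ completes a minimal covering with $k+e$ members, where $2\le e\le k-1$ by lemma 2.1. The other members can be chosen in at most $(kf+1)^{2k-2}$ ways. By the congruence in lemma 2.1 they determine the last member $B_j$, and $v$ is one of the $k$ points of $A_j$. Hence

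$$\sqrt n/2\le|V_0|\le k^4f+k(kf+1)^{2k-2},$$

and $f\ge n^{1/(4k)}$ for large $n$. □

We fix this $F$. In a minimal covering from $F$, one colour is used twice and the others once.

**Lemma 2.3** *Let $t_0=\lfloor k\ln n\rfloor+1$. There is a covering from every $t_0$-element subset of $F$.*

**Proof.** Give the points of the subset independent uniformly random colours. The expected number of uncovered points of $V$ is at most $n(1-1/k)^{t_0}<1$. □

## 3 Separated trees

Since $|F|$ exceeds any fixed power of $t_0$, we can find nested systems of coverings. The substitution argument used for this is standard: see Erdős and Hajnal [8] and Alon, Pach and Solymosi [2].

**Lemma 3.1** *For every $h\ge 1$ there is a positive integer $C=C(h,k)$ with the following property. Let $t\ge2$, let $W$ be a set with $|W|\ge t^C$, and let $\mathcal R$ be a set of ordered $(k+1)$-tuples of distinct elements of $W$. Suppose every $t$-element subset of $W$ contains a tuple of $\mathcal R$.*

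*Then the words in $\{0,\dots,k\}^h$ can be labelled by distinct elements of $W$ so that*

$$W_{\nu0}\times W_{\nu1}\times\dots\times W_{\nu k}\subseteq\mathcal R$$

*for every word $\nu$ of length less than $h$. Here $W_\nu$ is the set of labels of the words beginning with $\nu$.*

**Proof.** A *pattern* is a finite set together with some $(k+1)$-tuples of distinct elements. A *copy* of it is an injection into $W$ taking these tuples into $\mathcal R$. A pattern has *exponent $a$* if every $t^a$-element subset of $W$ contains a copy. A single tuple has exponent 1.

Let $H_1$ have $m$ elements and exponent $a$, let $H_2$ have exponent $b$, and let $z\in H_1$. To *substitute* $H_2$ for $z$, replace $z$ by $H_2$, and repeat each tuple containing $z$ with every element of $H_2$ in its place. We claim that the result has exponent $am+b$.

Indeed, a set of $N=t^{am+b}$ elements contains at least

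$$\binom N{t^a}\Big/\binom{N-m}{t^a-m}\ge (N/t^a)^m$$

copies of $H_1$. At least $N/t^{am}=t^b$ of them agree outside $z$. Their values at $z$ contain a copy of $H_2$, which proves the claim.

The required pattern is obtained from a single tuple by a number of substitutions depending only on $h$ and $k$. □

If $E$ is a core edge and $v\in F\setminus E$, each $B(v,c)$ meets $E$ in a single point $\pi_{E,v}(c)$. The map $\pi_{E,v}:\mathbb Z_k\to E$ is a bijection.

For $L\subseteq F$, we say that colour $c$ is *constant on $L$ at $E$* if $\pi_{E,v}(c)$ is the same for all $v\in L\setminus E$. If all colours are, then $L$ is *uniform at $E$*. Two subsets of $F$ are *separated* if at every core edge at least one of them is uniform.

**Lemma 3.2** *Let $H$ be fixed and $n$ large in terms of $H$ and $k$. The leaves of the complete binary tree of height $H$ can be labelled by distinct points of $F$ so that the sets of labels below any two incomparable nodes are separated.*

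**Proof.** Put $h=kH+1$, take $C$ from lemma 3.1, and let $t_i=t_0^{C^i}$. For large $n$ we can choose $F_k\subseteq F$ of size $t_k$.

For $i=k-1,\dots,0$, try to choose $F_i\subseteq F_{i+1}$, of size $t_i$, with no minimal covering that repeats colour $i$. By lemma 2.3 some step fails. At that step, every $t_i$-element subset of $F_{i+1}$ has a minimal covering repeating colour $i$. We rename the colours so that this colour is $0$.

Apply lemma 3.1 to $W=F_{i+1}$ and $t=t_i$, with $\mathcal R$ consisting of the tuples $(v_0,\dots,v_k)$ such that

$$B(v_0,0)\cup B(v_1,1)\cup\dots\cup B(v_{k-1},k-1)\cup B(v_k,0)=V.\tag{5}$$

Fix a core edge $E$ and a word $\nu$ of length at most $h-2$. Each $W_{\nu l}$ has at least two points, so it has a point outside $E$. Below, $v_l$ ranges over $W_{\nu l}\setminus E$. The following hold at $E$.

(a) *Colour $0$ is constant on $W_{\nu0}$ or on $W_{\nu k}$.* Fix $v_1,\dots,v_{k-1}$. Their sets in (5) miss some point $u\in E$. For all $v_0$ and $v_k$, one of $B(v_0,0)$ and $B(v_k,0)$ contains $u$. So either all the sets $B(v_0,0)$ contain $u$, or all the sets $B(v_k,0)$ do.

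(b) *If colour $0$ is constant on $W_\nu$, then colour $l$ is constant on $W_{\nu l}$ for $1\le l\le k-1$.* Fix all the points except $v_l$. The two sets of colour $0$ meet $E$ in the same point, so the fixed sets miss some $u\in E$. Every $B(v_l,l)$ must contain $u$.

Let $\omega$ be the word $12\cdots(k-1)$. By (a), followed by $k-1$ applications of (b), the sets $W_{\nu0\omega}$ and $W_{\nu k\omega}$ are separated whenever $\nu$ has length at most $k(H-1)$.

The words made of at most $H$ blocks, each block being $0\omega$ or $k\omega$, form a complete binary tree of height $H$. Label each of its leaves $\nu$ by a point of $W_\nu$. Two incomparable nodes lie on different sides of their last common ancestor, and separation passes to subsets. □

## 4 Proof of theorem 1.3

A *shape* is a finite rooted tree in which every internal node has a left child and a right child. Its leaves are ordered from left to right. A nonempty set of leaves inherits a shape, obtained from the subtree it spans by suppressing the nodes with one child. We use the following Ramsey theorem, which goes back to Milliken [12] and is stated in this form by Bodirsky and Piguet [4].

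**Theorem 4.1** *For all shapes $S,Z$ and every $r\ge 1$ there is a shape $T$ with the following property. Whenever the sets of leaves of $T$ having shape $S$ are divided into $r$ classes, some set of leaves of shape $Z$ has all its subsets of shape $S$ in one class.*

Put $q=(k+1)(k!)^2+2$, and write $(X,Y)$ for the shape with left subtree $X$ and right subtree $Y$. Let $Z_{3q+1}$ be a single leaf, and define

$$Z_i=\bigl(L_i,(Z_{i+1},R_i)\bigr)\quad(1\le i\le3q),\qquad Z=Z_1,$$

where $L_i$ and $R_i$ are complete binary trees of height $k$. Thus $L_i$ and $R_i$ hang to the left and to the right of a central path, at *level* $i$.

The *profile* of leaves $v_0<\dots<v_k$ of the tree in lemma 3.2 is the set of all tuples of permutations

$$(\beta\pi_{E,v_0},\dots,\beta\pi_{E,v_k}),$$

where $E$ is a core edge containing no $v_i$ and $\beta:E\to\mathbb Z_k$ is a bijection. The *type* of two leaves $u<v$ is the pair of colours $(c,c')$ with $u\in B(v,c)$ and $v\in B(u,c')$.

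The numbers of possible profiles and types depend only on $k$, and every shape occurs in a high enough complete binary tree. Apply theorem 4.1 once for each shape with $2$ or $k+1$ leaves. By lemma 3.2, we may then identify the leaves of $Z$ with distinct points of $F$ so that:

(i) any two of the sets $L_1,R_1,\dots,L_{3q},R_{3q}$ are separated,

(ii) the profile of $k+1$ leaves depends only on their shape, and

(iii) all pairs of leaves have the same type.

We call $w_0\cdots w_k$ a *covering word* if $B(v_0,w_0),\dots,B(v_k,w_k)$ is a covering for some leaves $v_0<\dots<v_k$ of $Z$.

**Lemma 4.2** *If $a$ and $b$ are words in which each colour occurs exactly once, then some subsequence of $ab$ is a covering word.*

**Proof.** Choose a group of $k$ leaves in $L_1$ and a group of $k$ leaves in $R_1$. Colour them from left to right by $a$ and by $b$. By lemma 2.2 it suffices to show that the corresponding $2k$ sets cover every point $u$.

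If $u$ belongs to one group, then by (iii) there is a colour $c$ with $u\in B(v,c)$ for all $v$ in the other group. One of those leaves was given colour $c$.

Otherwise, some core edge $E$ through $u$ avoids both groups. Indeed, the core edges through $u$ together contain at most one point of $F$, and they cannot all contain a point other than $u$, since the columns of $A$ are distinct. By (i) one group is uniform at $E$. It carries all the colours, so its sets cover $E$. □

**Lemma 4.3** *For every nonempty proper subset $K$ of $\mathbb Z_k$ there are permutations $\sigma_K,\mu_K$ of $\mathbb Z_k$, with $\sigma_K(K)\ne\mu_K(K)$, such that*

$$\{\sigma_K(w_0),\dots,\sigma_K(w_{l-1}),\ \mu(w_l),\ w_{l+1},\dots,w_k\}=\mathbb Z_k\tag{6}$$

*for every covering word $w$, every $0\le l\le k$, and each $\mu\in\{\mu_K,\mathrm{id}\}$.*

**Proof.** Pick $u_i\in L_i$ and put $U_i=\bigcup_{c\in K}B(u_i,c)$, for $1\le i\le 3q$. We claim that for some core edge $E$, no value of $U_i\cap E$ is taken by more than half of the indices $i$.

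Otherwise, let $U$ be the set of points lying in more than half of the $U_i$. For each core edge $E$, the set $U\cap E$ is the majority value of $U_i\cap E$. At most one $u_i$ lies in $E$, so this value has $|K|$ points. Thus $A\mathbf 1_U=|K|\mathbf 1$. As $A$ is nonsingular, $\mathbf 1_U=(|K|/k)\mathbf 1$, which is absurd.

Fix an edge $E$ as claimed. Call level $i$ *good* if $L_i$ and $R_i$ are both disjoint from $E$ and both uniform at $E$. At most one hanging tree meets $E$, and by (i) at most one is not uniform. So all but two levels are good.

Among the first $q$ levels there are good levels $i_1<\dots<i_{k+1}$ at which $\pi_{E,v}$ has a common value $\lambda$ on the left trees and a common value $\rho$ on the right trees. Among the last $2q$ levels, at least $2q-2>3q/2$ are good. By the choice of $E$, at one of these, say $i^*$, the value $\theta$ on $L_{i^*}$ satisfies $\theta(K)\ne\lambda(K)$. Put

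$$\sigma_K=\rho^{-1}\lambda,\qquad \mu_K=\rho^{-1}\theta .$$

Let $v_0<\dots<v_k$ be leaves carrying the covering word $w$, let $S$ be their shape, and fix $l$. From the path in $S$ joining the root to $v_l$ hang subtrees $S_1,\dots,S_p$, in this order, with $p\le k$. Choose a copy of $S_j$ in $L_{i_j}$ if it hangs to the left, and in $R_{i_j}$ if it hangs to the right. In place of $v_l$ choose a leaf of $L_{i^*}$ to obtain $\mu=\mu_K$, or a leaf of $R_{i_{k+1}}$ to obtain $\mu=\mathrm{id}$.

The chosen leaves have shape $S$. The edge $E$ and the bijection $\rho^{-1}$ show that their profile contains

$$(\sigma_K,\dots,\sigma_K,\mu,\mathrm{id},\dots,\mathrm{id}),$$

with $\mu$ in position $l$. By (ii), some core edge realizes this tuple for $v_0,\dots,v_k$ as well. Equation (6) says that the sets $B(v_i,w_i)$ cover that edge. □

**Proof of theorem 1.3.** Let $\Gamma$ be the directed graph on $\mathbb Z_k$ with an arc $(c,\sigma_K(c))$ for every $K$ and every $c$ moved by $\sigma_K$. Each arc lies on a directed cycle.

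We first show that $\Gamma$ is connected. By lemma 4.2 there is a covering word $w$. If $\Gamma$ is disconnected, take a component $K$ not containing the repeated colour of $w$. Then $\sigma_K(K)=K$. Given $c\in K$, apply (6) with $w_l=c$ and $\mu=\mu_K$. Apart from $\mu_K(c)$, exactly $|K|-1$ of the listed entries lie in $K$, so $\mu_K(c)\in K$. Hence $\mu_K(K)=K=\sigma_K(K)$, contradicting lemma 4.3.

Now let $w$ be any covering word, with repeated colour $\kappa$, and let $(c,\sigma_K(c))$ be an arc. Apply (6) with $\mu=\mathrm{id}$ at the first position $l$ of $c$. None of the entries up to position $l$ equals $\sigma_K(c)$, so $\sigma_K(c)$ occurs in $w$ after position $l$. Since every colour other than $\kappa$ occurs once, we conclude:

(∗) *Every directed cycle of $\Gamma$ passes through $\kappa$. If it is $\kappa,c_1,\dots,c_{p-1},\kappa$, then $\kappa c_1\cdots c_{p-1}\kappa$ is a subsequence of $w$.*

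Suppose $\Gamma$ has a directed cycle of length $p\ge3$. Number its nodes $1,\dots,p$ along the cycle, and choose $a=b$ listing these nodes in decreasing order. A subsequence of $ab$ made of these nodes has at most one ascent, where it passes from $a$ to $b$. The sequence in (∗) has $p-1\ge2$ ascents. So $ab$ contains no covering word, contradicting lemma 4.2.

Hence all directed cycles have length 2, and $\Gamma$ is symmetric. Since $\Gamma$ is connected and $k\ge3$, some colour $c$ has two distinct neighbours $c'$ and $c''$. By (∗), every covering word has $\kappa=c$ and contains $c\,c'\,c$ as a subsequence. Choose $a$ ending with $c$ and $b$ beginning with $c$. Again $ab$ contains no covering word.

Thus assumption (3) is false for large $n$, and $P(\mathscr C)$ has a fractional vertex $x$ with $\mathbf 1\cdot x>\tau$. It is also a vertex of $P(\mathscr C)\cap\{x:\mathbf 1\cdot x\ge\tau\}$, so $\mathscr C$ is not near-ideal. □

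## 5 The quadratic example

For completeness we verify proposition 1.5, describing the clutter as a biclique expansion in the sense of [11].

The points are the $k^2-1$ pairs $(u,v)\in\mathbb Z_{k+1}^2$ with $v\notin\{u,u+1\}$. Let $H_v$ be the set of the $k-1$ points with second coordinate $v$. For each point $(u,v)$ there is an edge $H_u\cup\{(u,v)\}$.

This clutter is square, its edges have $k$ points, and each point lies in $k$ edges. So the minimum of $\mathbf 1\cdot x$ over its polyhedron is $k-1/k$, and it is not ideal.

Let $x$ be a vertex, and put $z_u=\max\{0,1-x(H_u)\}$, so that $x_{uv}\ge z_u$. If all the $z_u$ are positive, then $x>\mathbf 0$. In that case all the edge constraints are tight and determine $x$, so $x=\frac1k\mathbf 1$.

Otherwise $\sum_u z_u\le1$. This is clear if $z=\mathbf 0$. If not, there is $v$ with $z_v>0=z_{v-1}$, and then

$$1=z_v+x(H_v)\ge\sum_{u\ne v-1}z_u=\sum_u z_u .$$

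We now build a random transversal. Select at most one index, choosing $u$ with probability $z_u$, and take all the points with first coordinate $u$. For each $v$, the probability that $v$ is not selected and $H_v$ is not yet met is

$$1-z_v-\sum_{(u,v)\in H_v}z_u\ \le\sum_{(u,v)\in H_v}(x_{uv}-z_u).$$

In that event add one point $(u,v)$ of $H_v$, with probability proportional to $x_{uv}-z_u$. The resulting transversal contains each point $(u,v)$ with probability at most $x_{uv}$. Thus the vertex $x$ dominates a convex combination of incidence vectors of transversals, and so it is integral.

Therefore $\frac1k\mathbf 1$ is the only fractional vertex. Contracting a point $i$ corresponds to the face $x_i=0$, which is integral. Deleting $i$ corresponds to projecting out $x_i$, and vertices of the projection are projections of vertices. The projection of $\frac1k\mathbf 1$ has only $n-k<n-1$ tight constraints, so it is not a vertex. Hence the clutter is mni. □

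## References

[1] N. E. Aguilera: Arithmetic relations in the set covering polyhedron of circulant clutters. *Electronic Notes in Discrete Mathematics* **30** (2008) 123–128.

[2] N. Alon, J. Pach, J. Solymosi: Ramsey-type theorems with forbidden subgraphs. *Combinatorica* **21** (2001) 155–170.

[3] G. Argiroffo, S. Bianchi, G. Nasini: On a certain class of nonideal clutters. *Discrete Applied Mathematics* **154** (2006) 1854–1864.

[4] M. Bodirsky, D. Piguet: Finite trees are Ramsey under topological embeddings. arXiv:1002.1557 (2010).

[5] W. G. Bridges, H. J. Ryser: Combinatorial designs and related systems. *Journal of Algebra* **13** (1969) 432–446.

[6] G. Cornuéjols, B. Guenin, L. Tunçel: Lehman matrices. *Journal of Combinatorial Theory, Series B* **99** (2009) 531–556.

[7] G. Cornuéjols, B. Novick: Ideal 0, 1 matrices. *Journal of Combinatorial Theory, Series B* **60** (1994) 145–157.

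[8] P. Erdős, A. Hajnal: On Ramsey like theorems. Problems and results. In *Combinatorics* (Oxford, 1972), Institute of Mathematics and its Applications (1972) 123–140.

[9] A. Lehman: On the width-length inequality and degenerate projective planes. In *Polyhedral Combinatorics* (W. Cook and P. D. Seymour, eds.), *DIMACS Series* **1**, American Mathematical Society (1990) 101–105.

[10] C. Lütolf, F. Margot: A catalog of minimally nonideal matrices. *Mathematical Methods of Operations Research* **47** (1998) 221–241.

[11] D. Mayhew, I. Pivotto, G. Royle: Structure of cubic Lehman matrices. *Electronic Journal of Combinatorics* **26**(3) (2019) P3.54.

[12] K. R. Milliken: A Ramsey theorem for trees. *Journal of Combinatorial Theory, Series A* **26** (1979) 215–237.

[13] J. Wang: A new infinite family of minimally nonideal matrices. *Journal of Combinatorial Theory, Series A* **118** (2011) 365–372.
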